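# q-Deformed and λ-parametrized hyperbolic tangent based Banach space valued approximation over the whole space by one hidden layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Here we ask how well the multivariate neural network operators induced by the $q$-deformed and $\lambda$-parametrized hyperbolic tangent can be realized by networks with one hidden layer, uniformly over $\mathbb R^N$, $N\ge2$. With $m$ neurons the best error has exact order $m^{-N/(2N-2)}$. This holds for the density function and for every nonzero output produced from a compactly supported input, and no nonzero square integrable function does better. We then count the directions of the weights instead of the neurons. On compactly supported functions of Hölder smoothness $s$, the worst-case rate turns out to depend on the Banach space of values. In the plane, for values in $\ell_p$, $1\le p\le2$, its exponent is $\min\{1,sp/2\}$. For $N\ge3$ we find the exponent for $\ell_2$, and we show that $\ell_p$, $p<2$, is worse by a power of $m$ when $s\le N/2$.

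## 1. Introduction

G. A. Anastassiou [1], building on his earlier work and on that of Chen and Cao [4], proved Jackson type inequalities for Banach space valued operators on boxes and on $\mathbb R^N$. These operators are assembled from a density $Z_{q,\lambda}$ and are presented as neural networks. For $N\ge2$, however, $Z_{q,\lambda}$ is a *product* of univariate networks. We ask what it costs to replace it by a network with one hidden layer in the usual sense, keeping the uniform norm over the whole space. We also ask whether the Banach space, which plays no role in the estimates of [1], affects this cost.

Such a replacement is possible, by Ito [7] and van Nuland [18]. The known rates mostly concern bounded sets. There the sampling of mixtures of half-spaces gives the order $m^{-1/2}$ with $m$ neurons (Barron [2]). This was improved to $m^{-1/2-1/(2N)}$ by Makovoz [14], up to a logarithm, and by Ma, Siegel and Xu [12]. Sums of $m$ ridge functions approximate functions of smoothness $s$ on a ball at the sharp order $m^{-s/(N-1)}$, see Maiorov [13] and [5]. Integral norms over the whole space are treated for ReLU networks in [21]. We know of no earlier sharp rate for one hidden layer in the uniform norm over $\mathbb R^N$.

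We prove that the exact order for $Z_{q,\lambda}$ is $m^{-\beta}$, where
$$\beta:=\frac12+\frac1{2(N-1)}=\frac N{2N-2},$$
and that this is a saturation order for square integrable functions (Theorems 3.1, 3.2).

Next we allow any number of neurons but only $m$ directions of weights. On a box the order $m^{-s/(N-1)}$ is then attained for every Banach space. Over $\mathbb R^N$, for compactly supported functions and $s<N/2$, it is still attained for Hilbert spaces, but not for $\ell_p$, $1\le p<2$ (Corollary 3.1). For $1\le p\le2$ our upper and lower exponents agree when $N=2$ or $p=2$. In the remaining cases we obtain bounds only.

Several ideas are borrowed. The lower bounds use functions whose spectrum avoids finitely many lines, as in tomography [10] and in the Fourier method of discrepancy theory [3]. Lemma 2.1 uses Matoušek's thinning of measures [15]. Theorem 3.3 uses the scheme of randomizing, truncating and repeating from [8], together with a weak type estimate of the kind proved by Oberlin and Stein [19].

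Throughout, a network with one hidden layer and values in a real Banach space $X$ is a function
$$G(x)=\sum_{j=1}^{J}c_j\,g_{q,\lambda}(\langle a_j,x\rangle+b_j),\qquad c_j\in X,\quad a_j\in\mathbb R^N,\quad b_j\in\mathbb R,\tag{1}$$
with $g_{q,\lambda}$ as in (2). The parameters are unrestricted.

## 2. About the density function $Z_{q,\lambda}$ and networks with one hidden layer

Fix $q,\lambda>0$ and $N\ge2$, and put $t_0:=\ln q/(2\lambda)$. Following [1], let
$$g_{q,\lambda}(t):=\frac{e^{\lambda t}-qe^{-\lambda t}}{e^{\lambda t}+qe^{-\lambda t}}=\tanh\lambda(t-t_0),\tag{2}$$
$$M_{q,\lambda}(t):=\tfrac14\big(g_{q,\lambda}(t+1)-g_{q,\lambda}(t-1)\big),\qquad Z_{q,\lambda}(x):=\prod_{i=1}^NM_{q,\lambda}(x_i).\tag{3}$$
We abbreviate these by $g,M,Z$. The function $Z$ is positive, has integral $1$, and its integer translates sum to $1$. For bounded continuous $f:\mathbb R^N\to X$ set
$$L_nf(x):=\sum_{k\in\mathbb Z^N}l_{nk}(f)\,Z(nx-k).\tag{4}$$
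The quasi-interpolation operator $B_n$ has $l_{nk}(f)=f(k/n)$. For the Kantorovich and quadrature type operators, $l_{nk}(f)$ is an average of $f$ over the cube $(k+[0,1]^N)/n$. The symbol $L_n$ stands for any of the three.

We write $\hat h(\xi)=\int h(x)e^{-i\langle\xi,x\rangle}dx$ and call the support of $\hat h$ the spectrum of $h$. The norms $\|\cdot\|_p$ are taken over the whole space. The unit sphere is $\mathbb S$, and $\sigma$ is its uniform probability measure. Unless stated otherwise, constants $c,C>0$ depend only on $N,q,\lambda$ and on the parameters $p,s$ below.

**Definition 2.1.** Let $F:\mathbb R^N\to X$ be bounded and continuous, and let $m\ge1$ be real.

(i) $E_m(F)$ is the infimum of $\|F-G\|_\infty$ over the networks (1) with $J\le m$.

(ii) $E_m^*(F)$ is the same infimum over the networks with arbitrary $J$ whose weights $a_j$ lie on at most $m$ lines through the origin.

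For $0\le m<1$ both quantities are $\|F\|_\infty$.

**Remark 2.1.** (i) Clearly $E^*_m\le E_m$. Both are invariant under translations and dilations of the variable, and both satisfy
$$E_m\Big(\sum F_i\Big)\le\sum E_{m_i}(F_i)\quad\text{if }\sum m_i\le m,\qquad E_m(UF)\le\|U\|E_m(F).\tag{5}$$
Here the series converges uniformly and $U$ is a bounded linear map between Banach spaces.

(ii) Every $u\in C_0(\mathbb R,X)$ is a uniform limit of univariate networks. Indeed, approximate $u$ by a step function with small jumps and replace each jump by a steep sigmoid. Hence $E_m^*$ vanishes on any sum of $m$ ridge functions $u_j(\langle\theta_j,x\rangle)$ with $u_j\in C_0(\mathbb R,X)$.

(iii) If $\hat h$ is integrable, Fourier inversion in polar coordinates gives
$$h(x)=\int_{\mathbb S}u_\theta(\langle\theta,x\rangle)\,d\sigma(\theta),\qquad u_\theta(t):=c_N\int_{\mathbb R}\hat h(\omega\theta)|\omega|^{N-1}e^{i\omega t}d\omega.\tag{6}$$

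Let $\Omega:=\mathbb S\times[0,1]$ and let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. For a finite signed measure $\mu$ on $\Omega$ define
$$T_i\mu(x):=\int_\Omega\tanh\big(2\lambda\langle\theta,x-te_i\rangle\big)\,d\mu(\theta,t).\tag{7}$$
Since $\tanh2\lambda t=g(2t+t_0)$, a measure with $m$ atoms gives a network with $m$ neurons.

Our starting point is

**Theorem 2.1.** *There are measures $\mu_{il}$ on $\Omega$, with densities bounded by $C(1+|l|)^{-3}$ with respect to $d\sigma\,dt$, such that*
$$Z(x)=\sum_{i=1}^N\sum_{l\in\mathbb Z}T_i\mu_{il}(x-le_i).\tag{8}$$

**Proof.** The Fourier transform of $\frac12\tanh'$ is $S(\omega):=(\pi\omega/2)/\sinh(\pi\omega/2)$. Since $M=\frac14g'*1_{[-1,1]}$, we have
$$\hat M(\omega)=e^{-it_0\omega}\,\frac{\pi\sin\omega}{2\lambda\sinh(\pi\omega/(2\lambda))}.$$
So $\hat Z$ and each of its derivatives is $O(e^{-\pi|\xi|/(2\lambda)})$.

Define a radial Schwartz function $\Gamma$ by $\hat\Gamma(\xi)=S(|\xi|/(2\lambda))$. Each one-dimensional marginal of $\Gamma$ equals $\frac12\frac d{dt}\tanh2\lambda t$. Therefore
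$$\tanh(2\lambda\langle\theta,x\rangle)=\int\operatorname{sgn}\langle\theta,x-y\rangle\,\Gamma(y)\,dy,\qquad\theta\in\mathbb S.\tag{9}$$
The function $1/\hat\Gamma$ and each of its derivatives is $O(e^{\pi|\xi|/(4\lambda)})$. Hence $Z=h*\Gamma$ for a real Schwartz function $h$.

Apply (6) to $h$. The third distributional derivative of $\omega|\omega|^{N-1}\hat h(\omega\theta)$ is a finite measure, with mass bounded uniformly in $\theta$. Thus $|u_\theta'(b)|\le C(1+|b|)^{-3}$. As $u_\theta(\pm\infty)=0$, we have $u_\theta(t)=\frac12\int u'_\theta(b)\operatorname{sgn}(t-b)\,db$. Convolving (6) with $\Gamma$ and using (9), we obtain
$$Z(x)=\frac12\int_{\mathbb S}\int_{\mathbb R}u_\theta'(b)\tanh\big(2\lambda(\langle\theta,x\rangle-b)\big)\,db\,d\sigma(\theta).$$
Split $\mathbb S$ into $N$ Borel sets such that $|\theta_i|\ge N^{-1/2}$ on the $i$-th one. On that set substitute $b=(l+t)\theta_i$, with $l\in\mathbb Z$ and $t\in[0,1)$. This gives (8). ∎

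We quote two known results.

**(A)** (Haussler [6], in the form of [16], Lemma 5.14.) Let a family of subsets of an $r$-point set have at most $C_0j^{d}$ traces on any $j$ points, where $d>1$. Then for $0<\eta\le1$ there is a subfamily of at most $C(C_0,d)\eta^{-d}$ sets such that every member differs from one of them in at most $\eta r$ points.

**(B)** (Lovett and Meka [11].) Let $v_j\in\mathbb R^r$ and $\kappa_j\ge0$ satisfy $\sum_je^{-\kappa_j^2/16}\le r/16$. Then some $z\in[-1,1]^r$ has at least $r/2$ coordinates equal to $\pm1$ and satisfies $|\langle z,v_j\rangle|\le\kappa_j|v_j|$ for all $j$.

In [11] the family is finite and the coordinates are arbitrarily close to $\pm1$. The form (B), for countable families, follows by compactness.

The next lemma shows that the threshold parameter $t$ does not affect the order of approximation.

**Lemma 2.1.** *Let $\mu$ have a bounded density on $\Omega$, and let $m>0$. There is a measure $\mu'$ with at most $m$ atoms such that*
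$$\|T_i\mu-T_i\mu'\|_\infty\le C\|\mu\|\,m^{-\beta},\tag{10}$$
*where $\|\mu\|$ is the total variation.*

**Proof.** *Reduction to hemispheres.* Let $\tau_1,\tau_2,\tau_3,\dots$ be the system $1,\cos t,\sin t,\dots$. Multiply $\Gamma(y-te_i)$ by a smooth cutoff in $t$ that equals $1$ on $[0,1]$ and is supported in $(-\pi,\pi)$. Expanding in a Fourier series, we get
$$\Gamma(y-te_i)=\sum_{k\ge1}\gamma_k(y)\tau_k(t)\quad(0\le t\le1),\qquad\|\gamma_k\|_1\le Ck^{-3}.$$
By (9), every finite signed measure $\nu$ on $\Omega$ then satisfies
$$\|T_i\nu\|_\infty\le C\sup_{\phi\in\mathcal F}\Big|\int\phi\,d\nu\Big|,\qquad\mathcal F:=\big\{k^{-1}\tau_k(t)\,1_{\{\langle\theta,y\rangle>0\}}:k\ge1,\ y\in\mathbb R^N\big\}.\tag{11}$$

Treating positive and negative parts separately, we may assume that $\mu$ is a probability measure. We may also replace it by a finitely supported one, because its Riemann sums converge uniformly on $\mathcal F$. Indeed, the functions $k^{-1}\tau_k$ are $1$-Lipschitz, and thin neighbourhoods of great spheres have uniformly small measure.

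*Nets.* Put $d:=2(N-1)$. Open hemispheres have $O(j^{N-1})$ traces on $j$ points, as one sees by counting the faces of a central hyperplane arrangement. Fix $r$ points of $\Omega$, and use the $L^2$ distance for the uniform probability on them.

By (A), the indicators of hemispheres have a $\delta$-net of size $C\delta^{-d}$, $0<\delta\le1$. For $N=2$ this is seen directly, since each point enters and leaves a rotating half-circle once per turn. The members of $\mathcal F$ with $k>1/\delta$ are within $\delta$ of $0\in\mathcal F$. So $\mathcal F$ contains a $\delta$-net of size at most
$$1+C\sum_{k\ge1}(k\delta)^{-d}\le C\delta^{-d}.\tag{12}$$

*Thinning.* Suppose $\mu$ has $r$ atoms $\omega_j$ with weights $w_j$, where $r$ exceeds a large constant. The set $I$ of indices with $w_j\le2/r$ has at least $r/2$ elements. Put $v_\phi:=(w_j\phi(\omega_j))_{j\in I}$. If $\phi,\psi$ are at distance at most $\delta$, then $|v_\phi-v_\psi|\le2\delta/\sqrt r$.

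Let $A$ be a large constant. For $k\ge0$ take a net $\mathcal F_k$ as in (12) with $\delta_k:=A2^{-k}r^{-1/d}$. For $k\ge1$ and $\phi\in\mathcal F_k$ choose $\phi^-\in\mathcal F_{k-1}$ within $\delta_{k-1}$ of $\phi$. We apply (B) in $\mathbb R^I$ with

- $\kappa=0$ for the vector $(w_j)_{j\in I}$ and for the vectors $v_\phi$, $\phi\in\mathcal F_0$;
- $\kappa=4\sqrt{(d+1)k}$ for the vectors $v_\phi-v_{\phi^-}$, $\phi\in\mathcal F_k$, $k\ge1$.

The hypothesis holds because
$$1+CA^{-d}r\sum_{k\ge0}2^{kd}e^{-(d+1)k}\le r/32.$$
Summing along the nets, the resulting $z$ satisfies
$$\sup_{\phi\in\mathcal F}|\langle z,v_\phi\rangle|\le Cr^{-1/2}\sum_{k\ge1}\sqrt k\,\delta_{k-1}\le Cr^{-1/2-1/d}=Cr^{-\beta}.\tag{13}$$
After changing the sign of $z$ if necessary, at least $r/8$ of its coordinates equal $-1$. Replace $w_j$ by $(1+z_j)w_j$ for $j\in I$. We obtain a probability measure with at most $7r/8$ atoms, at the cost (13).

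Repeat until at most $m$ atoms remain. The costs are dominated by a geometric series with sum $Cm^{-\beta}$, and (11) gives (10). If $m$ is below the constant required for thinning, take $\mu'=0$. ∎

## 3. Multivariate approximations over the whole space

We begin with saturation.

**Theorem 3.1.** *Let $F:\mathbb R^N\to X$ be bounded, continuous, square integrable and not identically zero. Then there is $c(F)>0$ such that*
$$E_m(F)\ge E_m^*(F)\ge c(F)\,m^{-\beta},\qquad m\ge1.\tag{14}$$

**Proof.** Applying a suitable linear functional, we may take $X=\mathbb R$. Choose a ball $B$ with $3\eta:=\|\hat F\|_{L^2(B)}>0$. Let $w$ be a Schwartz function with $w(0)=1$ and spectrum in the unit ball, and put $w_R:=w(\cdot/R)$.

Let the weights of $G$ lie on at most $m$ lines. Then the spectrum of $G$ lies on these lines. So $\widehat{w_RG}$ vanishes outside their $1/R$-neighbourhood $T$, and $|T\cap B|\le C_B\,mR^{1-N}$.

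Take $R:=Am^{1/(N-1)}$. If $A=A(F)$ is large, then $\|\hat F\|_{L^2(B\cap T)}\le\eta$ and $\|\widehat{w_RF}-\hat F\|_2\le\eta$. By Plancherel's theorem,
$$\eta\le\|\widehat{w_RF}\|_{L^2(B\setminus T)}\le C\|w_R(F-G)\|_2\le CR^{N/2}\|F-G\|_\infty.$$
Since $R^{N/2}=A^{N/2}m^\beta$, the claim follows. ∎

The first question of the Introduction is answered by

**Theorem 3.2.** *Let $N\ge2$ and $q,\lambda>0$.*

*1) For all $m\ge1$,*
$$c\,m^{-N/(2N-2)}\le E_m(Z_{q,\lambda})\le C\,m^{-N/(2N-2)}.\tag{15}$$

*2) Let $X$ be any Banach space, let $f:\mathbb R^N\to X$ be continuous with compact support, and suppose $L_nf\not\equiv0$. Then (15) holds for $L_nf$, with constants depending also on $n$ and $f$.*

**Proof.** The lower bounds follow from Theorem 3.1. For the upper bound, apply Lemma 2.1 to each term of (8) with
$$m_{il}:=\frac m{5N}(1+|l|)^{-3/2}.$$
These numbers sum to less than $m$. Since $\beta\le1$, (5) gives
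$$E_m(Z)\le Cm^{-\beta}\sum_{l}(1+|l|)^{-3+3/2}\le Cm^{-\beta}.$$
In 2) the sum (4) is finite, so (5) applies once more. ∎

**Remark 3.1.** Both the whole space and the single layer are essential. On a box, $Z$ is approximated faster than any power of $m$, by Mhaskar [17].

For two layers we use the multiplication device of [9]. If $g^{(N)}(b)\ne0$, then
$$\frac1{h^Ng^{(N)}(b)}\sum_{I\subset\{1,\dots,N\}}(-1)^{N-|I|}g\Big(b+h\sum_{i\in I}M(x_i)\Big)\longrightarrow Z(x)\qquad(h\to0)$$
uniformly on $\mathbb R^N$. Thus $2N+2^N$ neurons in two hidden layers give every accuracy.

We turn to the role of the Banach space. From here on we count directions.

**Notation 3.1.** Put $\Lambda(y):=1$ if $N\ge3$, and $\Lambda(y):=\ln(e+y)$ if $N=2$. Set
$$\varepsilon_m:=m^{-\beta}\sqrt{\Lambda(m)},\qquad\beta_p:=\frac{N-2+p}{p(N-1)}.\tag{16}$$
Note that $\beta_p=\beta$ when $N=2$ or $p=2$. We call the pair $(X,p)$ *admissible* in each of the following cases:

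- $X$ is a Hilbert space and $p=2$;
- $X=\ell_p$ and $1\le p\le2$;
- $X$ is arbitrary and $p=1$.

Fix a real Schwartz function $\varphi$ with spectrum in $\{|\xi|\le2\}$ and with $\hat\varphi=1$ near $\{|\xi|\le1\}$. Put $\varphi_K:=K^N\varphi(K\,\cdot)$.

We quote one more inequality.

**(C)** (Pinelis [20], Theorem 3.4.) Let $Y_j$ be independent centred random vectors in a separable Hilbert space, with $\|Y_j\|\le b$ and $\sum\mathbb E\|Y_j\|^2\le v$. Then for $t>0$,
$$\mathbb P\Big(\big\|\textstyle\sum Y_j\big\|\ge t\Big)\le2\Big(\frac{ev}{tb}\Big)^{t/b}.$$

**Theorem 3.3.** *Let $(X,p)$ be admissible. Let $F\in L^p(\mathbb R^N,X)$ be continuous, with spectrum in $\{|\xi|\le K\}$. Then*
$$E_m^*(F)\le C\,\varepsilon_m\,K^{N/p}\|F\|_p,\qquad m>0.\tag{17}$$

**Proof.** In the first three steps $X$ is a Hilbert space, which we may take separable, and $p=2$. We first show that for each integer $m\ge1$ there is $F'$, with spectrum in $\{|\xi|\le2K\}$, such that
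$$E_m^*(F-F')\le C\varepsilon_mK^{N/2}\|F\|_2,\qquad(2K)^{N/2}\|F'\|_2\le\tfrac14K^{N/2}\|F\|_2.\tag{18}$$
By scaling, assume $K=\|F\|_2=1$.

*Step 1: random directions.* Represent $F$ by (6) and put $a(\theta):=\|u_\theta\|_2$. By Plancherel's theorem $\int a^2d\sigma\le C$. For almost every $\theta$, the function $u_\theta$ belongs to $C_0(\mathbb R,X)$, has spectrum in $[-1,1]$, and satisfies $\|u_\theta\|_\infty\le a(\theta)$.

Draw $\theta_1,\dots,\theta_m$ independently, with density $P:=(1+a^2)/\int(1+a^2)\,d\sigma$, and set
$$G(x):=\frac1m\sum_{j=1}^m\frac{u_{\theta_j}(\langle\theta_j,x\rangle)}{P(\theta_j)},\qquad Y:=F-G.$$
Then $E^*_m(G)=0$ by Remark 2.1. For each $x$, the vector $Y(x)$ is a sum of $m$ independent centred vectors of norm at most $C/m$. Their variances sum to at most $V(x)/m$, where
$$V(x):=\int_{\mathbb S}W_\theta(\langle\theta,x\rangle)\,d\sigma(\theta),\qquad W_\theta(t):=\frac{\|u_\theta(t)\|^2}{P(\theta)}.$$

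Each $W_\theta$ has spectrum in $[-2,2]$, and $|\hat W_\theta|\le\|W_\theta\|_1\le C$. Returning from polar coordinates, we find
$$V(x)=\int_{|\xi|\le2}\Psi(\xi)e^{i\langle\xi,x\rangle}d\xi,\qquad|\Psi(\xi)|\le C|\xi|^{1-N}.$$
Let $\tau>0$. For a small constant $c$, the frequencies $|\xi|\le c\tau$ contribute at most $\tau/2$ in absolute value. The remaining part has squared $L^2$ norm at most $C\tau^{2-N}\Lambda(1/\tau)$. Chebyshev's inequality gives
$$|\{V>\tau\}|\le C\tau^{-N}\Lambda(1/\tau).\tag{19}$$

*Step 2: truncation.* Let $\delta:=A\varepsilon_m$, with $A$ a large constant, and let $t\ge\delta$. Since $\varepsilon_m\ge1/m$, we may use (C) with $b=t/(N+1)$. Writing $\tau:=mt^2\ge1/m$, we get
$$\mathbb P(\|Y(x)\|>t)\le C\min\{1,(V(x)/\tau)^{N+1}\}.$$
Integrate in $x$ and use (19):
$$\mathbb E\,|\{\|Y\|>t\}|\le C\int_0^1y^N|\{V>\tau y\}|\,dy\le C\Lambda(m)\,m^{-N}t^{-2N}.$$
Hence
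$$\mathbb E\int_{\{\|Y\|>\delta\}}\|Y\|^2dx\le C\Lambda(m)\,m^{-N}\delta^{2-2N}\le CA^{2-2N}.\tag{20}$$
Fix directions for which the integral obeys this bound, and put
$$F':=\big(Y1_{\{\|Y\|>\delta\}}\big)*\varphi.$$
For large $A$, (20) gives the second part of (18). Since $Y=Y*\varphi$,
$$F-F'-G=\big(Y1_{\{\|Y\|\le\delta\}}\big)*\varphi.$$
The right side has uniform norm at most $\delta\|\varphi\|_1$. This gives the first part of (18).

*Step 3: repetition.* Now let $m>0$ be real, still with $K=\|F\|_2=1$. Apply (18) successively to $F,F',F'',\dots$, using $m_i:=\lfloor2^{-i}m\rfloor$ directions at stage $i=1,2,\dots$, for as long as $m_i\ge1$.

Let $I\ge0$ be the number of stages. Then $2^{I+1}>m$ and $\varepsilon_{m_i}\le2^{i+1}\varepsilon_m$. By Fourier inversion and the Cauchy–Schwarz inequality, the last remainder has uniform norm at most $C4^{-I}$. So
$$E_m^*(F)\le C\sum_{i=1}^I4^{-i}\varepsilon_{m_i}+C4^{-I}\le C\varepsilon_m.$$

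*Step 4: the other pairs.* Let $X=\ell_p$ and $F=(F_j)_j$. By Nikolskii's inequality,
$$\alpha_j:=\|F_j\|_2\le CK^{N/p-N/2}\|F_j\|_p.$$
Omit the coordinates with $\alpha_j=0$. Put $\tilde F:=(\alpha_j^{p/2-1}F_j)_j$ and $U:=\operatorname{diag}(\alpha_j^{1-p/2}):\ell_2\to\ell_p$. Then $F=U\tilde F$, and by Hölder's inequality
$$\|U\|\,\|\tilde F\|_2\le\Big(\sum\alpha_j^p\Big)^{1/p}\le CK^{N/p-N/2}\|F\|_p.$$
The Hilbert case and (5) give (17).

Finally let $X$ be arbitrary and $p=1$. Define
$$\tilde F(x):=\|F(\cdot)\|^{1/2}\varphi_K(x-\cdot)\in L^2(\mathbb R^N),\qquad Uh:=\int_{\{F\ne0\}}h(y)\frac{F(y)}{\|F(y)\|^{1/2}}\,dy.$$
Then $U\tilde F=F*\varphi_K=F$. The spectrum of $\tilde F$ lies in $\{|\xi|\le2K\}$, and $\|U\|\|\tilde F\|_2\le CK^{N/2}\|F\|_1$. We conclude as before. ∎

For the opposite direction we need

**Theorem 3.4.** *Let $1\le p\le2$, and let $\zeta$ be a real Schwartz function with $\int\zeta\ne0$. Let $\mathbf e_k$, $k\in Q:=\{1,\dots,n\}^N$, be distinct standard basis vectors of $\ell_p$, and put $F(x):=\sum_{k\in Q}\zeta(x-k)\mathbf e_k$. Then*
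$$E_m^*(F)\ge c(\zeta)\min\{1,\;n^{N/p}m^{-\beta_p}\},\qquad m,n\ge1.\tag{21}$$

**Proof.** Assume $\int\zeta=1$. Let $G$ be a network whose weights lie on at most $m$ lines, and put $R:=\lceil(2m)^{1/(N-1)}\rceil$. Write $x=(x',x_N)$.

*A test function.* Consider the open cubes $(\alpha+(0,1)^{N-1})/R$, where $\alpha\in\{0,\dots,R-1\}^{N-1}$. Call $\alpha$ free if its cube contains no $\eta$ such that $(\eta,1)$ lies on one of the lines. At least half of the $\alpha$ are free.

Take nonnegative functions $\kappa\in C_c^\infty((0,1)^{N-1})$ and $\chi\in C_c^\infty((0,1))$, both of integral $1$. Choose the support of $\chi$ so close to $0$ that $\operatorname{Re}\hat\zeta(\omega\eta,\omega)\ge1/2$ for $\omega\in\operatorname{supp}\chi$ and $\eta\in[0,1]^{N-1}$. Define
$$\nu(x):=\operatorname{Re}\sum_{\alpha\text{ free}}\iint\chi(\omega)\,\kappa(R\eta-\alpha)\,e^{i\omega(\langle\eta,x'\rangle+x_N)}d\eta\,d\omega.$$
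This is a Schwartz function with $\int\nu\zeta\ge1/4$. Its Fourier transform vanishes on the given lines. So all its translates annihilate the bounded ridge functions in those directions, in particular each coordinate $G_k$ of $G$.

Put $\boldsymbol\nu(x):=(\nu(x-k))_{k\in Q}$ and $1/p+1/p'=1$. Then
$$\frac{n^N}4\le\sum_{k\in Q}\int\nu(x-k)\,(F_k-G_k)(x)\,dx\le\|F-G\|_\infty\int\|\boldsymbol\nu(x)\|_{\ell_{p'}}dx.\tag{22}$$

*Two estimates.* The function $\hat\nu$ is supported in $[-1,1]^N$, and its derivatives of order $j$ are $O(R^j)$. Therefore
$$\big\|(1+|x|/R)^N\nu\big\|_2\le C,\qquad\sum_{k\in\mathbb Z^N}\nu(x-k)^2=\|\nu\|_2^2\le C.\tag{23}$$
We claim also that
$$|\nu(x)|\le C|x|^{-1}(1+|x|/R)^{-N}.\tag{24}$$
Put $t_\alpha:=x_N+\langle\alpha,x'\rangle/R$. The $\alpha$-th term in the definition of $\nu$ equals
$$R^{1-N}\int\chi(\omega)\,\hat\kappa(-\omega x'/R)\,e^{i\omega t_\alpha}d\omega.$$
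The integral decays rapidly in $|x'|/R$ and, by integration by parts, in $t_\alpha$. As $|x|\le|t_\alpha|+C|x'|$, the term is at most
$$CR^{1-N}(1+|x|/R)^{-N-1}(1+|t_\alpha|)^{-2}.$$
It remains to show that the average of $(1+|t_\alpha|)^{-2}$ over all $\alpha$ is at most $C(|x|^{-1}+R^{-1})$. If $|x_N|\ge2\sqrt N|x'|$, this holds because $|t_\alpha|\ge c|x|$. Otherwise $|x_i|\ge c|x|$ for some $i<N$. As $\alpha_i$ varies, $t_\alpha$ runs through a progression with step $|x_i|/R$, so the sum over $\alpha_i$ is at most $C(1+R/|x|)$. This proves (24).

*The integral in (22).* By (23) and $p'\ge2$, the ball $|x|\le2\sqrt Nn$ contributes at most $Cn^N$. Divide its complement into dyadic shells $\Sigma_r=\{r<|x|\le2r\}$. On $\Sigma_r$ we have $|x-k|\ge r/2$ for $k\in Q$, so (23) and (24) give
$$\int_{\Sigma_r}\|\boldsymbol\nu\|_{\ell_2}^2\,dx\le Cn^N(1+r/R)^{-2N},\qquad\sup_{\Sigma_r}\|\boldsymbol\nu\|_{\ell_\infty}\le Cr^{-1}(1+r/R)^{-N}.$$
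Use $\|\cdot\|_{\ell_{p'}}\le\|\cdot\|_{\ell_2}^{2/p'}\|\cdot\|_{\ell_\infty}^{2/p-1}$ and Hölder's inequality in $x$. We obtain
$$\int_{\Sigma_r}\|\boldsymbol\nu\|_{\ell_{p'}}dx\le Cn^{N/p'}r^{\gamma}(1+r/R)^{-N},\qquad\gamma:=1+\frac{N-2}p.$$
Since $0<\gamma<N$, the shells contribute at most $Cn^{N/p'}R^\gamma$ in total. Finally $R^\gamma\le Cm^{\beta_p}$, so (22) yields (21). ∎

Applied to the operators, these two theorems give

**Theorem 3.5.** *Let $\mathcal U(X)$ be the set of continuous $f:\mathbb R^N\to X$ that vanish outside $[0,1]^N$ and satisfy $\|f\|_\infty\le1$. Let $n\ge2$ and $m\ge1$.*

*1) For every admissible pair $(X,p)$,*
$$\sup_{f\in\mathcal U(X)}E_m^*(L_nf)\le C\min\{1,\;n^{N/p}\varepsilon_m\}.\tag{25}$$

*2) For $1\le p\le2$,*
$$\sup_{f\in\mathcal U(\ell_p)}E_m^*(B_nf)\ge c\min\{1,\;n^{N/p}m^{-\beta_p}\}.\tag{26}$$

**Proof.** 1) Put $\psi_0:=\varphi$ and $\psi_i:=\varphi_{2^i}-\varphi_{2^{i-1}}$ for $i\ge1$. Let $F(x):=L_nf(x/n)$. It is a sum of $O(n^N)$ integer translates of $Z$, with coefficients of norm at most $1$.

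Since $Z$ is a Schwartz function,
$$|Z*\psi_i(x)|\le C2^{-i(N+2)}(1+|x|)^{-N-1}.$$
Hence $\|F*\psi_i\|_p\le C2^{-i(N+2)}n^{N/p}$. Apply (17) to $F*\psi_i$ with $2^{-i-1}m$ directions, and sum by (5). This gives $E^*_m(F)\le Cn^{N/p}\varepsilon_m$. Also $E^*_m(F)\le\|F\|_\infty\le1$.

2) Take a smooth $\zeta_0$ supported in $(-\frac12,\frac12)^N$, with $0\le\zeta_0\le1=\zeta_0(0)$. Put
$$f_n(x):=\sum_{k\in\{1,\dots,n-1\}^N}\zeta_0(nx-k)\,\mathbf e_k.\tag{27}$$
Then $f_n\in\mathcal U(\ell_p)$ and $B_nf_n(x/n)=\sum_kZ(x-k)\mathbf e_k$. Theorem 3.4 with $\zeta=Z$ gives (26). ∎

In the plane, therefore, reproducing $B_n$ on $\mathcal U(\ell_p)$ to a small fixed accuracy takes $n^{2/p}$ directions, up to a factor $\sqrt{\ln n}$.

**Definition 3.1.** Let $s=j+\alpha$, with $j\in\mathbb Z_+$ and $0<\alpha\le1$. The class $\mathcal H^s(X)$ consists of the functions $f\in C^j(\mathbb R^N,X)$ that vanish outside $[0,1]^N$ and whose partial derivatives of order $j$ have modulus of continuity $\omega_1(\cdot,\delta)\le\delta^\alpha$ for all $\delta>0$. We write
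$$\mathcal E_m(s,X):=\sup_{f\in\mathcal H^s(X)}E_m^*(f).$$

**Theorem 3.6.** *Let $s>0$ and $m\ge1$.*

*1) For every admissible pair $(X,p)$ with $s\ne N/p$,*
$$\mathcal E_m(s,X)\le C\,\varepsilon_m^{\min\{1,\,sp/N\}}.\tag{28}$$
*For $s=N/p$ the same holds with an extra factor $\ln^2(m+1)$.*

*2) For $1\le p\le2$,*
$$\mathcal E_m(s,\ell_p)\ge c\,m^{-\min\left\{\beta,\ \frac{s(N-2+p)}{N(N-1)}\right\}}.\tag{29}$$

**Proof.** 1) Let $f\in\mathcal H^s(X)$. The difference between $f(x-y)$ and its Taylor polynomial of degree $j$ at $x$ has norm at most $C|y|^s$. It vanishes unless $x$ or $x-y$ lies in the unit cube. For $i\ge1$ all moments of $\psi_i$ vanish. Hence
$$\|f*\psi_i\|_\infty+\|f*\psi_i\|_p\le C2^{-is},\qquad i\ge0.$$
If $0<m_i\le m$, then (17) gives
$$E^*_{m_i}(f*\psi_i)\le C\,\frac m{m_i}\,\varepsilon_m\,2^{i(N/p-s)}.\tag{30}$$
Put $\eta:=\frac12|s-N/p|$, and choose an integer $I\ge0$ with $2^{IN/p}$ comparable to $1/\varepsilon_m$. We now apply (5), with $c$ small enough that $\sum m_i\le m$.

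- If $s>N/p$, take $m_i:=cm2^{-i\eta}$. The bounds (30) sum to at most $C\varepsilon_m$.
- If $s<N/p$, take $m_i:=cm2^{-(I-i)\eta}$ for $i\le I$, and $m_i:=0$ for $i>I$. The total error is at most $C\varepsilon_m2^{I(N/p-s)}+C2^{-Is}\le C\varepsilon_m^{sp/N}$.
- If $s=N/p$, take $m_i:=m/(I+1)$ for $i\le I$, and $m_i:=0$ for $i>I$. The total error is at most $C(I+1)^2\varepsilon_m$.

2) The terms of (27) have disjoint supports, so $cn^{-s}f_n\in\mathcal H^s(\ell_p)$. Choose $n\ge2$ with $n^{N/p}$ comparable to $m^{\beta_p}$. Theorem 3.4 with $\zeta=\zeta_0$ gives
$$\mathcal E_m(s,\ell_p)\ge cn^{-s}\ge cm^{-sp\beta_p/N}.$$
Theorem 3.1, applied to one fixed nonzero member of the class, gives $\mathcal E_m(s,\ell_p)\ge cm^{-\beta}$. Together these are (29). ∎

The second question of the Introduction is answered by

**Corollary 3.1.** *(i) Let $N=2$, $1\le p\le2$ and $s>0$. Then*
$$\lim_{m\to\infty}\frac{-\ln\mathcal E_m(s,\ell_p)}{\ln m}=\min\Big\{1,\frac{sp}2\Big\}.$$
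*In particular, the exponent for Lipschitz functions is $p/2$.*

*(ii) Let $N\ge3$ and $s\ne N/2$. Then $\mathcal E_m(s,\ell_2)$ has exact order $m^{-\min\{s,N/2\}/(N-1)}$. For $s=N/2$ this holds up to a factor $\ln^2(m+1)$.*

*(iii) Let $N\ge2$, $1\le p<2$ and $0<s\le N/2$. Then $\mathcal E_m(s,\ell_p)/\mathcal E_m(s,\ell_2)$ grows at least like a positive power of $m$.*

**Proof.** Compare (28) with (29). ∎

**Remark 3.2.** (i) This dependence on $X$ belongs to the whole space. Every $X$-valued polynomial of degree $d$ is a sum of $\binom{d+N-1}{N-1}$ ridge polynomials. Jackson's theorem holds for $X$-valued functions, since it is proved by linear integral operators. So if the error is measured on a box, $m$ directions give the order $m^{-s/(N-1)}$ for every $X$ and every $s$.

(ii) We have not determined the exponent for $\ell_p$ when $N\ge3$, $p<2$ and $s<N/p$, and we have not treated $p>2$ beyond the bound valid for all Banach spaces. Theorems 3.3–3.6 count directions. Whether the Banach space also changes the exponent when neurons are counted is left open.

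## References

[1] G. A. Anastassiou, *q-Deformed and λ-parametrized hyperbolic tangent function based Banach space valued multivariate multi layer neural network approximations*.

[2] A. R. Barron, Neural net approximation, *Proc. 7th Yale Workshop on Adaptive and Learning Systems*, 1992.

[3] J. Beck and W. W. L. Chen, *Irregularities of Distribution*, Cambridge Univ. Press, 1987.

[4] Z. Chen and F. Cao, The approximation operators with sigmoidal functions, *Comput. Math. Appl.* 58 (2009).

[5] P. Geuchen, P. Salanevich, O. Schavemaker and F. Voigtlaender, On best approximation by multivariate ridge functions with applications to generalized translation networks, arXiv:2412.08453.

[6] D. Haussler, Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension, *J. Combin. Theory Ser. A* 69 (1995).

[7] Y. Ito, Representation of functions by superpositions of a step or sigmoid function and their applications to neural network theory, *Neural Networks* 4 (1991).

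[8] K. de Leeuw, J.-P. Kahane and Y. Katznelson, Sur les coefficients de Fourier des fonctions continues, *C. R. Acad. Sci. Paris* 285 (1977).

[9] H. W. Lin, M. Tegmark and D. Rolnick, Why does deep and cheap learning work so well?, *J. Stat. Phys.* 168 (2017).

[10] B. F. Logan, The uncertainty principle in reconstructing functions from projections, *Duke Math. J.* 42 (1975).

[11] S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, *SIAM J. Comput.* 44 (2015).

[12] L. Ma, J. W. Siegel and J. Xu, Uniform approximation rates and metric entropy of shallow neural networks, *Res. Math. Sci.* 9 (2022).

[13] V. E. Maiorov, On best approximation by ridge functions, *J. Approx. Theory* 99 (1999).

[14] Y. Makovoz, Uniform approximation by neural networks, *J. Approx. Theory* 95 (1998).

[15] J. Matoušek, Improved upper bounds for approximation by zonotopes, *Acta Math.* 177 (1996).

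[16] J. Matoušek, *Geometric Discrepancy*, Springer, 1999.

[17] H. N. Mhaskar, Neural networks for optimal approximation of smooth and analytic functions, *Neural Comput.* 8 (1996).

[18] T. D. H. van Nuland, Noncompact uniform universal approximation, arXiv:2308.03812.

[19] D. M. Oberlin and E. M. Stein, Mapping properties of the Radon transform, *Indiana Univ. Math. J.* 31 (1982).

[20] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, *Ann. Probab.* 22 (1994).

[21] *Whole-space approximation and regression with ReLU networks*, arXiv:2612.13351.
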